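# A short proof that optimal WLAN deployment is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Oustry, Le Tilly, Clausen, D'Ambrosio and Liberti: the decision versions of their wireless network deployment problem and of its interference-free relaxation are strongly NP-complete. The original argument chains two reductions, starts from the strong NP-completeness of Bin Packing, and uses one channel per Access Point. We replace it with a single reduction from Vertex Cover, based on an encoding that is classical in facility location. This reduction treats both problems at once. It also shows that they remain hard with identical demands, identical installation costs, and any fixed positive number of channels.

## 1 Introduction

Deploying a Wireless Local Area Network (WLAN) involves choosing sites for the Access Points (APs), giving each AP a channel, and attaching clients to APs. Oustry et al. [1] combine these decisions in a Binary Linear Programming (BLP) formulation $(P)$, called the OPTIMAL WLAN DEPLOYMENT (OWLD) problem. They prove that $(P)$ and its interference-free relaxation $(R)$ are strongly NP-hard. The purpose of this paper is to obtain that result by a more direct route.

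### 1.1 Covering arguments in location problems

We first recall the earlier work closest to our approach.

- *Facility location.* Kolen [2] proves the NP-hardness of several plant location and covering problems on networks. Cornuéjols, Nemhauser and Wolsey [3] derive the hardness of UNCAPACITATED FACILITY LOCATION from VERTEX COVER, by viewing the vertices of a graph as facilities and its edges as clients. We borrow this encoding and claim no novelty for it.
- *Wireless network planning.* Covering models have long been used in radio planning; see the survey in [1, Sect. 1.1]. For a Wi-Fi model with a different objective, Bosio and Yuan [4] report NP-hardness both with a single frequency and with one frequency per AP.

### 1.2 The state of the art on the complexity of the OWLD problem

The only earlier proof we know of for $(P)$ and $(R)$ is that of [1, Proposition 2 and Corollary 3]. It has three ingredients.

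- BIN PACKING is strongly NP-complete. The standard derivation of this fact goes through numerical encodings leading from 3-DIMENSIONAL MATCHING to 4-PARTITION and then to 3-PARTITION [5].
- BIN PACKING reduces to $(R)$, the item sizes becoming client demands.
- Problem $(R)$ reduces to $(P)$. A channel is created for each candidate AP, and solutions are translated in both directions.

The resulting instances have unequal demands and an unbounded number of channels. The application in [1] has equal demands and three channels.

### 1.3 Positioning in relation with the state of the art

Our proof of the theorem uses one reduction and one external fact, the ordinary NP-completeness of VERTEX COVER [6]. The reduction involves no packing argument, no choice of channels, and no estimate of the "big-M" constant. Hardness in the strong sense is immediate, because there are no large numbers to encode.

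We recover both statements of [1] in full, but on a different family of hard instances. The proof in [1] also shows hardness when installation is free and the target cost is zero. We do not reprove that by-product.

### 1.4 Outline of the article

Section 2 recalls the two formulations. Section 3.1 contains the whole proof of the theorem. Section 3.2, which that proof does not need, adapts the reduction to the numerical constants of the experiments in [1]. Section 4 concludes.

## 2 Optimal WLAN deployment: formulations

All the definitions in this section come from [1, Sect. 3].

### 2.1 Binary linear programming formulation

**Sets.** We are given disjoint finite sets $I$ of clients and $J$ of candidate APs, and a finite non-empty set $\mathcal C$ of channels. All three are listed explicitly. We write $V=I\cup J$.

**Parameters.** The parameters, listed in Table 1, are non-negative. We set $M=\theta+\sum_{(i,j)\in V^2}p_{ij}$.

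| Notation | Index set | Meaning |
|---|---|---|
| $p_{ij}$ | $V\times V$ | Power that $j$ receives from $i$ |
| $c_j$ | $J$ | Cost of installing AP $j$ |
| $u_i,\ d_i$ | $I$ | Uplink and downlink demands |
| $K^u_{ij},\ K^d_{ij}$ | $I\times J$ | Tolerated interference plus noise, uplink and downlink |
| $\gamma$ | | Capacity of an AP |
| $\theta$ | | Ambient noise |
| $\rho$ | | Penalty per unit of unserved demand |

Table 1: Parameters

**Set of edges.** The admissible connections are
$$E_\theta=\{(i,j)\in I\times J \mid \theta\le K^u_{ij}\text{ and }\theta\le K^d_{ij}\}.$$

**Decision variables.** All variables are binary. For $v\in V$, $(i,j)\in E_\theta$ and $c\in\mathcal C$:

- $x_v=1$ means that device $v$ is on;
- $w_{vc}=1$ means that device $v$ uses channel $c$;
- $y^c_{ij}=1$ means that AP $j$ serves client $i$ on channel $c$.

Any $y$ indexed by a pair outside $E_\theta$ is read as $0$.

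**Objective.** Problem $(P)$ minimizes
$$\sum_{j\in J}c_jx_j+\rho\sum_{i\in I}(d_i+u_i)(1-x_i).\tag{1}$$

**Constraints.** The assignment and capacity constraints are
$$\forall v\in V,\qquad \sum_{c\in\mathcal C}w_{vc}=x_v,\tag{2}$$
$$\forall c\in\mathcal C,\ \forall i\in I,\qquad \sum_{j\in J}y^c_{ij}=w_{ic},\tag{3}$$
$$\forall c\in\mathcal C,\ \forall j\in J,\qquad \sum_{i\in I}(d_i+u_i)\,y^c_{ij}\le\gamma\, w_{jc},\tag{4}$$
$$\forall c\in\mathcal C,\ \forall (i,j)\in E_\theta,\qquad y^c_{ij}\le w_{ic},\quad y^c_{ij}\le w_{jc}.\tag{5}$$
The interference-plus-noise constraints require, for all $c\in\mathcal C$ and $(i,j)\in E_\theta$,
$$\theta+\sum_{k\in I\setminus\{i\}}p_{ki}(w_{kc}-y^c_{kj})+\sum_{k\in J\setminus\{j\}}p_{ki}w_{kc}\le K^d_{ij}+M(1-y^c_{ij}),\tag{6}$$
$$\theta+\sum_{k\in I\setminus\{i\}}p_{kj}(w_{kc}-y^c_{kj})+\sum_{k\in J\setminus\{j\}}p_{kj}w_{kc}\le K^u_{ij}+M(1-y^c_{ij}).\tag{7}$$

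### 2.2 Relaxing the interference-plus-noise constraints

Problem $(R)$ minimizes (1) over binary variables $x_v$, for $v\in V$, and $y_{ij}$, for $(i,j)\in E_\theta$, subject to
$$\begin{aligned}
&\forall i\in I, &&\textstyle\sum_{j\in J}y_{ij}=x_i,\\
&\forall j\in J, &&\textstyle\sum_{i\in I}(d_i+u_i)\,y_{ij}\le\gamma\, x_j,\\
&\forall (i,j)\in E_\theta, &&y_{ij}\le x_i,\quad y_{ij}\le x_j.
\end{aligned}$$
These are exactly constraints (2)–(5) for a single channel, since (2) then reads $\mathbf w=\mathbf x$.

## 3 Complexity results

Table 2 states the decision problems. A *vertex cover* of a graph is a set of vertices that contains an endpoint of every edge. Problem (VertexCover) is NP-complete [6]. A problem with rational data is *strongly NP-complete* if it is in NP and remains NP-hard when all numerators and denominators are written in unary.

| Problem | Instance | Question |
|---|---|---|
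| $(P_D)$ | Sets $I,J,\mathcal C$, rational parameters as in Table 1, rational $Q$ | Has $(P)$ a feasible solution of cost at most $Q$? |
| $(R_D)$ | The same, without $\mathcal C$ | Has $(R)$ a feasible solution of cost at most $Q$? |
| (VertexCover) | Simple graph $H=(N,F)$, integer $q$ with $0\le q\le \lvert N\rvert$ | Has $H$ a vertex cover of size at most $q$? |

Table 2: Decision problems

### 3.1 Complexity of the OWLD problem and of its relaxation

**Theorem 1.** *Problems $(R_D)$ and $(P_D)$ are strongly NP-complete. This remains true when all demands are equal, all installation costs are equal and, for $(P_D)$, the channel set is any fixed non-empty set.*

*Proof.* Both problems are in NP: a solution is a binary vector of polynomial length, and it is checked against polynomially many rational linear constraints.

Fix $\mathcal C\neq\emptyset$. To an instance $(H,q)$ of (VertexCover), with $H=(N,F)$, we associate the following data.

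- Sets: $I=F$ and $J=N$. Clients are the edges of $H$, and APs are its vertices.
- Parameters:
  - $K^u_{ij}=K^d_{ij}=1$ if $j$ is an endpoint of $i$, and $K^u_{ij}=K^d_{ij}=0$ otherwise;
  - $p=0$, $\ \theta=\rho=1$, $\ \gamma=|F|$;
  - $c_j=1$ for all $j\in J$, and $u_i=d_i=\tfrac12$ for all $i\in I$.
- Level: $Q=q$.

These data can be written in unary in polynomial time. A pair $(i,j)$ lies in $E_\theta$ exactly when $j$ is an endpoint of $i$. The cost (1) is the number of APs that are on plus the number of clients that are off.

Constraints (6) and (7) always hold, since their left-hand sides equal $1$ and their right-hand sides are at least $1$. On these data, $(R)$ is therefore the one-channel case of $(P)$. As $\mathcal C$ is arbitrary, it suffices to show that $H$ has a vertex cover of size at most $q$ if and only if (2)–(5) has a binary solution of cost at most $q$.

- *From a cover to a deployment.* Let $S$ be a vertex cover. Choose an endpoint $s(i)\in S$ of each edge $i$, and one channel $c$. Set $x_v=w_{vc}=1$ for $v\in I\cup S$, set $y^c_{i\,s(i)}=1$ for $i\in I$, and set all other variables to $0$. Every client is attached to exactly one AP, which is on and uses the same channel, so (2), (3) and (5) hold. An AP in $S$ has load at most $|F|=\gamma$ and the other APs have load $0$, so (4) holds. The cost is $|S|$.

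- *From a deployment to a cover.* Given a solution, let $S$ consist of the APs that are on, together with one endpoint of each client that is off. Then $|S|$ is at most the cost, and $S$ covers the clients that are off. If client $i$ is on, (2) and (3) give $y^c_{ij}=1$ for some channel $c$ and some endpoint $j$ of $i$. Then (5) and (2) give $x_j=1$, so $j\in S$. Thus $S$ is a vertex cover. $\square$

### 3.2 Complexity under the experimental parameters

In the decision problems, the powers $p$ and the thresholds $K$ are independent inputs. Both the proof in [1] and the proof above use this freedom. The experiments in [1, Sect. 6.1.2] instead take three channels and
$$c_j=10,\quad u_i=d_i=\tfrac12,\quad \gamma=8,\quad \rho\in\{10,100\},\quad\theta\in\{10^{-4},10^{-3}\},$$
and derive the thresholds from Shannon's law. For these demands, this gives
$$K^u_{ij}=\kappa\,p_{ij},\qquad K^d_{ij}=\kappa\,p_{ji},\tag{8}$$
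with $\kappa=1/(2^{1/2}-1)=1+\sqrt2$. The next statement covers these values, with $\kappa$ replaced by any rational approximation that is at least $2.001$.

**Proposition 2.** *Fix a non-empty set $\mathcal C$ and rational numbers $\theta>0$, $\kappa\ge\theta+2$ and $\rho\ge10$. Problems $(R_D)$ and $(P_D)$ remain strongly NP-complete on the instances in which $c_j=10$, $u_i=d_i=\frac12$, $\gamma=8$, the matrix $p$ is symmetric with entries in $\{0,1\}$, and (8) holds.*

*Proof.* Problem (VertexCover) is NP-complete on graphs of maximum degree at most $3$ [7]. Given such an instance $(H,q)$, take $I=F$, $J=N$ and $Q=10q$. Set $p_{ij}=p_{ji}=1$ when the vertex $j$ is an endpoint of the edge $i$, and set all other entries of $p$ to $0$. The statement prescribes the remaining data. Since $0<\theta\le\kappa$, the set $E_\theta$ is the same as in the proof of Theorem 1.

Each column of $p$ has at most three non-zero entries. For $(i,j)\in E_\theta$, the sums in (6) omit the entry $p_{ji}=1$ of column $i$, and those in (7) omit the entry $p_{ij}=1$ of column $j$. Every remaining entry is multiplied by a number that is at most $1$. Both left-hand sides are thus at most $\theta+2$, while both right-hand sides are at least $\kappa$. Hence (6) and (7) always hold, and $(R)$ is again the one-channel case of $(P)$.

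We now apply the two constructions in the proof of Theorem 1.

- A vertex cover $S$ gives a solution of cost $10|S|$. It is feasible because every load is at most $3\le\gamma$.
- A solution of cost at most $10q$ gives a vertex cover of size at most $q$, because each AP that is on and each client that is off costs at least $10$. $\square$

As in the complexity results of [1], the matrix $p$ is part of the input. We do not claim that the matrices used here arise from simulating the Helmholtz equation in a building.

## 4 Conclusion

One reduction from VERTEX COVER proves that the OWLD problem and its interference-free relaxation are strongly NP-hard. In the instances it produces, neither capacity nor interference restricts the deployment. The choice of AP sites is therefore enough to make both problems hard, for every positive number of channels and in particular for the three channels of the application.

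## References

[1] A. Oustry, M. Le Tilly, T. Clausen, C. D'Ambrosio and L. Liberti, *Optimal deployment of indoor wireless local area networks*, Technical report, LIX, École polytechnique; journal version in Networks. Statement and section numbers refer to the preprint.

[2] A. Kolen, *Complexity of location problems on networks*, Report BW 107/79, Mathematisch Centrum, Amsterdam, 1979.

[3] G. Cornuéjols, G. Nemhauser and L. Wolsey, *The uncapacitated facility location problem*, in P. Mirchandani and R. Francis (eds.), Discrete Location Theory, Wiley, New York, 1990, pp. 119–171.

[4] S. Bosio and D. Yuan, *Modeling and solving AP location and frequency assignment for maximizing access efficiency in Wi-Fi networks*, arXiv:1101.5027, 2011.

[5] M. Garey and D. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, San Francisco, 1979.

[6] R. Karp, *Reducibility among combinatorial problems*, in R. Miller and J. Thatcher (eds.), Complexity of Computer Computations, Plenum, New York, 1972, pp. 85–103.

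[7] M. Garey, D. Johnson and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoretical Computer Science **1** (1976), 237–267.
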